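\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=28mm]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf 1}
\newcommand{\CV}{\mathscr C_n}
\newcommand{\APE}{{\rm APE}}
\newcommand{\heta}{\widehat\eta_n}
\newcommand{\hth}{\widehat\theta}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Necessary and Sufficient Conditions for the Asymptotic Optimality of Cross-Validation based Hyper-parameter Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For regularized least squares with a fixed number of parameters, Mu, Chen and Ljung studied when cross validation (CV) selects the hyper-parameter that minimizes the limiting risk. Apart from generalized CV, their results require bounded regressors and a fourth noise moment, and for general kernels they concern stationary points only. We give a necessary and sufficient condition for the asymptotic optimality (a.o.) of the global minimizers. It applies to any splitting scheme that meets a regularity assumption, and the noise needs only a finite variance. For uniformly square integrable regressors and $n-k\to\infty$, leave $k$-out CV is a.o.\ exactly when $\sum_i\|x_i\|^2\min(\|x_i\|^2,n-k)^2=o(n^2)$. For leave-one-out CV with i.i.d.\ regressors the threshold is a finite third moment. With consecutive folds, $r$-fold CV is a.o.\ for all bounded regressors exactly when $r/\sqrt n\to\infty$, and a counterexample disproves the earlier claim that $r\to\infty$ suffices for asymptotically balanced folds. We also find the exact order of the number of splits needed by repeated $r$-fold CV and by Monte Carlo CV.
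\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Asymptotic optimality, cross validation, regularized least squares, splitting schemes, leverage.}

\section{Introduction}

Let the data follow the linear model
\begin{equation}\label{model}
y_i=x_i^T\beta+\varepsilon_i,\quad i=1,\dots,n,\qquad\text{that is,}\qquad y=X\beta+\varepsilon .
\end{equation}
The regressors $x_i\in\mathbb R^p$ are deterministic and, unless we say otherwise, may depend on $n$. The $\varepsilon_i$ are i.i.d.\ with a fixed distribution of mean $0$ and variance $\sigma^2\in(0,\infty)$. Given positive definite kernel matrices $K(\eta)$, $\eta\in\Omega\subset\mathbb R^d$, the regularized least squares (RLS) estimator is
\begin{equation}\label{rls}
\widehat\beta(\eta)=\big(X^TX+\sigma^2K(\eta)^{-1}\big)^{-1}X^Ty .
\end{equation}
Ridge regression corresponds to $K(\eta)=\sigma^2I/\eta$ and $\Omega=(0,\infty)$. The hyper-parameter $\eta$ is commonly chosen by cross validation (CV). We ask which ways of splitting the data make this choice asymptotically optimal (a.o.).

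\subsection{Optimality Criteria and Earlier Results}

The classical criteria compare the loss or the risk at the selected $\eta$ with its minimum through a ratio \cite{GHW,Li}. They are suited to problems in which $p$ grows with $n$; see \cite{HMRT} for $p$ proportional to $n$. For fixed $p$, the risk is $\sigma^2p/n+O(n^{-2})$ at every fixed $\eta$, so its ratio to the minimum does not distinguish good choices from bad ones. Mu, Chen and Ljung \cite{MCL18} therefore require convergence to the minimizer of the $n^{-2}$ term.

The work closest to ours is their paper \cite{MCL21}, which applies this criterion to CV. It proves that generalized CV (GCV) is a.o. For methods that split the data, it assumes bounded regressors and $E\varepsilon_i^4<\infty$, and studies a.o.\ \emph{to the first order}: some stationary point of the CV cost approaches some stationary point of the limiting risk. This property is asserted for leave-one-out CV (LOOCV), for leave $k$-out CV (LKOCV) with $k/n\to\lambda<1$, and for $r$-fold CV (RFCV) with $r\to\infty$. When $\lambda>0$, all $k$-subsets of the regressors must have the same limiting Gram matrix. RFCV with fixed $r$ and hold out CV (HOCV) are found not to be a.o.\ in general. The abstract of the later article \cite{MC24}, set in system identification, reports the same conclusions for GCV, LKOCV, RFCV and HOCV. We did not have its full text, so our detailed comparisons, including the correction in Section~\ref{sec:rf}, refer to \cite{MCL21} only.

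Several other lines of work are related. The link between LOOCV and information criteria goes back to \cite{Stone} and is developed for smooth tuning problems in \cite{DHH}. Limit laws for the CV error are given in \cite{AZ}. For variable selection, \cite{Shao,Zhang} study large validation sets and give sufficient numbers of random splits. For density estimation, \cite{AL} compares splitting schemes through the variance of differences of the CV cost, a point of view that we also take.

\subsection{Problem Statement}

We keep $p$ fixed and seek conditions that are necessary as well as sufficient, for global minimizers of the CV cost and without higher noise moments. Theorem~\ref{thm:main} shows that, for a regular splitting scheme, a.o.\ holds if and only if two explicit numbers, computed from $X$ and the splits, tend to zero. Evaluating them gives the following thresholds, where $J$ is the number of random repetitions. The precise hypotheses are in Theorems~\ref{thm:lko}--\ref{thm:random}.

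\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Method & Regressors & a.o.\ if and only if\\ \hline
LOOCV & uniformly square integrable & $\sum_i\|x_i\|^6=o(n^2)$\\
LKOCV, $n-k\to\infty$ & uniformly square integrable & $\sum_i\|x_i\|^2\min(\|x_i\|^2,n-k)^2=o(n^2)$\\
RFCV & all bounded sequences & $r/\sqrt n\to\infty$\\
Repeated RFCV & bounded fourth moment & $rJ\to\infty$\\
Monte Carlo CV & bounded fourth moment & $Jk/(n(n-k))\to\infty$\\ \hline
\end{tabular}
\end{center}

Section~\ref{sec:opt} defines the criterion and Section~\ref{sec:cv} the methods. Section~\ref{sec:main} states the results and Section~\ref{sec:con} concludes. The proofs are in Appendix~A and the auxiliary lemmas in Appendix~B.

\section{Definition of the Optimality Criterion}\label{sec:opt}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The sample size may tend to infinity through any infinite set of integers, and finitely many $n$ are discarded when convenient.

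\begin{assum}\label{as:X}
The number $p$ does not depend on $n$, and $\Sigma_n=X^TX/n\to\Sigma$ with $\Sigma$ positive definite.
\end{assum}

For fixed $\eta$, the risk then has the expansion \cite{MCL18,MCL21}
\[
n^{-1}E\|X\widehat\beta(\eta)-X\beta\|^2=\sigma^2p/n+\sigma^4W(\eta)/n^2+o(n^{-2}),
\]
where
\[
W(\eta)=\beta^TK(\eta)^{-1}\Sigma^{-1}K(\eta)^{-1}\beta-2\Tr\big(\Sigma^{-1}K(\eta)^{-1}\big).
\]
Let $\eta^*=\argmin_{\eta\in\Omega}W(\eta)$ be the set of global minimizers.

\begin{defn}
An estimator $\heta$ is a.o.\ if $\dist(\heta,\eta^*)\to0$ in probability.
\end{defn}

Our positive results concern the following pairs $(K,\beta)$.

\begin{assum}\label{as:K}
\begin{enumerate}[1)]
\item The set $\eta^*$ is nonempty, and $W(\eta_j)\to\min W$ implies $\dist(\eta_j,\eta^*)\to0$.
\item There is a constant $c_0$ such that $\|K(\eta)^{-1}\|\le c_0(1+\beta^TK(\eta)^{-1}\beta)$ for all $\eta\in\Omega$.
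\end{enumerate}
\end{assum}

\begin{rem}
Assumption~\ref{as:K} holds whenever $\Omega$ is compact and $K$ is continuous. Its purpose is to admit noncompact sets too. For example, it holds for ridge regression on $(0,\infty)$ for every $\beta\ne0$, with $\eta^*=\sigma^2\Tr(\Sigma^{-1})/\beta^T\Sigma^{-1}\beta$.
\end{rem}

Our negative results concern kernels with a free scale factor. We call $(K,\beta)$ \emph{scalable} if $K$ is continuous, the family $\{K(\eta):\eta\in\Omega\}$ is closed under multiplication by positive numbers, and $\eta^*$ is a single point. Ridge regression is scalable for every $\beta\neq0$.

\section{Brief Review of CV Methods}\label{sec:cv}

A validation set is a subset $s\subset\{1,\dots,n\}$ of size $k\ge1$. Its complement $s^c$ is the training set and has size $m=n-k\ge1$. A subscript $s$ or $s^c$ on a data vector or matrix selects the corresponding rows. Let $\widehat\beta_{s^c}(\eta)$ be the estimator \eqref{rls} computed from the training set.

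A \emph{splitting scheme} is a probability distribution $\pi=\pi_n$ on the validation sets of size $k=k_n$. Writing $E_\pi$ for the average over $s$, we define its cost by
\[
\CV(\eta)=E_\pi\APE_s(\eta),\qquad \APE_s(\eta)=k^{-1}\|y_s-X_s\widehat\beta_{s^c}(\eta)\|^2 .
\]
The usual methods arise as follows.
\begin{enumerate}[1)]
\item LKOCV: $\pi$ is uniform on all $k$-subsets. LOOCV is the case $k=1$.
\item RFCV: $n=kr$ with $r\ge2$, and $\pi$ is uniform on the folds $\{(j-1)k+1,\dots,jk\}$, $1\le j\le r$.
\item HOCV: $\pi$ is concentrated on one of these folds.
\item Repeated RFCV: $\pi$ is the empirical distribution of the $rJ$ folds of $J$ independent, uniformly random partitions into $r\ge2$ folds of equal size.
\item Monte Carlo CV (MCCV) \cite{PC}: $\pi$ is the empirical distribution of $J$ independent, uniformly random $k$-subsets.
\end{enumerate}
Random splits are independent of $\varepsilon$, and $k,r,J$ may all depend on $n$.

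A \emph{CV estimator} is any $\Omega$-valued statistic satisfying
\begin{equation}\label{est}
\CV(\heta)\le\inf_{\eta\in\Omega}\CV(\eta)+o_p(m^{-2}).
\end{equation}
This includes every choice of a global minimizer, and it makes sense when the infimum is not attained.

\begin{defn}\label{def:scheme}
A scheme is \emph{a.o.} if, for every pair $(K,\beta)$ satisfying Assumption~\ref{as:K}, every CV estimator is a.o. It \emph{fails generically} if there is a proper linear subspace $\mathcal E\subset\mathbb R^p$ such that, for every scalable pair with $K(\eta^*)^{-1}\beta\notin\mathcal E$, no CV estimator is a.o.
\end{defn}

For ridge regression, generic failure means failure for every $\beta\notin\mathcal E$. Thus the two properties exclude each other.

\begin{rem}\label{rem:first}
An a.o.\ scheme is also a.o.\ to the first order under the hypotheses of \cite{MCL21}, where $K$ is continuously differentiable and the points of $\eta^*$ are isolated and interior. Indeed, Assumption~\ref{as:K} holds on a small closed ball around such a point. The minimizer of $\CV$ over the ball converges to the center, so it is a stationary point with probability tending to one.
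\end{rem}

\section{Main Results}\label{sec:main}

\subsection{Asymptotic Optimality of a General Splitting Scheme}

Put $z_i=\Sigma_n^{-1/2}x_i$ and $Z=X\Sigma_n^{-1/2}$, so that $Z^TZ=nI$. The leverages $h_i=\|z_i\|^2/n$ sum to $p$. For a validation set $s$, let
\begin{gather*}
A_s=Z_{s^c}^TZ_{s^c}/m,\qquad B_s=Z_s^TZ_s/k,\\
\tau_s=\Tr(A_s+B_s),\qquad \delta_s=\min(1,\|A_s-I\|),\qquad \chi_s=\one\{A_s\succeq I/2\}.
\end{gather*}
Let $\xi_i(s)=\sqrt{m/k}$ for $i\in s$ and $\xi_i(s)=-\sqrt{k/m}$ for $i\notin s$, and define
\[
\Gamma_{ij}=E_\pi[\xi_i(s)\xi_j(s)],\qquad D_i=\frac nk\,E_\pi\big[\one\{i\in s\}\chi_sA_s^{-2}\big].
\]
Any product containing $\chi_s$ is taken to be zero when $\chi_s=0$.

\begin{assum}[regular scheme]\label{as:pi}
We have $m\to\infty$, and
\begin{enumerate}[1)]
\item $E_\pi A_s\to I$, $E_\pi B_s\to I$ and $\max_i\Gamma_{ii}h_i\to0$;
\item $E_\pi[\tau_s\delta_s]\to0$ and $m^2E_\pi[\tau_s(1-\chi_s)]\to0$.
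\end{enumerate}
\end{assum}

\begin{rem}\label{rem:bal}
If every index belongs to $s$ with probability $k/n$, then $E_\pi A_s=E_\pi B_s=I$ and $\Gamma_{ii}=1$, so item 1) reduces to $\max_ih_i\to0$. Item 2) asks that most training sets have nearly the Gram matrix of the full sample. We verify Assumption~\ref{as:pi} in each application below.
\end{rem}

The two numbers that decide a.o.\ are
\begin{equation}\label{ab}
a_n=\min_{\Phi\in\mathbb R^{p\times p}}\sum_{i=1}^n\|(D_i-\Phi)z_i\|^2,\qquad
b_n=\sum_{i,j=1}^n\Gamma_{ij}^2h_ih_j .
\end{equation}
They do not depend on $\beta$, on the kernel, or on the noise distribution.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:X} and \ref{as:pi} hold.
\begin{enumerate}[1)]
\item If $a_n+b_n\to0$, the scheme is a.o.
\item Otherwise it fails generically.
\item If $\pi$ is supported on at most $N_n$ sets, then $b_n\ge(p^2+o(1))/N_n$. Hence $N_n\to\infty$ is necessary for a.o.
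\end{enumerate}
The same holds for a random scheme independent of $\varepsilon$, with all limits, including those in Assumption~\ref{as:pi}, taken in probability.
\end{thm}

The proof expands the cost itself, uniformly over all positive definite kernels. Such an expansion is obtained in \cite{MCL21} only for GCV. To state it, put $\theta=\Sigma_n^{1/2}\beta$, $\hth=Z^Ty/n$, $e=y-Z\hth$ and
\begin{gather*}
Q=Q(\eta)=\sigma^2\Sigma_n^{-1/2}K(\eta)^{-1}\Sigma_n^{-1/2},\qquad R=R(\eta)=(Q^{-1}+I/m)^{-1},\\
L=\sum_iD_iz_ie_i,\qquad S=\frac1n\sum_{i\ne j}\Gamma_{ij}\varepsilon_i\varepsilon_jz_iz_j^T .
\end{gather*}

\begin{prop}\label{prop:exp}
Under Assumptions~\ref{as:X} and \ref{as:pi}, there are random variables $c_n$ and $\nu_n=o_p(1)$, both free of $\eta$, such that for all $\eta\in\Omega$
\begin{equation}\label{exp}
m^2(\CV(\eta)-c_n)=\|R\theta\|^2-2\sigma^2\Tr R+2L^TR\hth-2\Tr(RS)+\rho_n(\eta)+g_n(\eta).
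\end{equation}
Here $|\rho_n(\eta)|\le\nu_n(1+\|R\|^2)$, $g_n(\eta)\ge0$, and $g_n(\eta)=o_p(1)$ for each fixed $\eta$. Moreover,
\begin{equation}\label{LS}
E\|L\|^2=\sigma^2a_n,\qquad E\|S\|_F^2\le2\sigma^4b_n .
\end{equation}
\end{prop}

For fixed $\eta$, the first two terms on the right of \eqref{exp} together tend to $\sigma^4W(\eta)$. The only obstacles to a.o.\ are therefore $L$, which is linear in the noise, and $S$, which is quadratic.

\subsection{Asymptotic Optimality of the LOOCV and LKOCV Estimators}

\begin{assum}\label{as:UI}
$\sup_nn^{-1}\sum_{i=1}^n\|x_i\|^2\one\{\|x_i\|>M\}\to0$ as $M\to\infty$.
\end{assum}

\begin{thm}\label{thm:lko}
Suppose that Assumptions~\ref{as:X} and \ref{as:UI} hold and $n-k\to\infty$. Then LKOCV is a.o.\ if
\begin{equation}\label{kappa}
\frac1{n^2}\sum_{i=1}^n\|x_i\|^2\min\big(\|x_i\|^2,\,n-k\big)^2\to0,
\end{equation}
and it fails generically otherwise. If $\limsup k/n<1$, as for LOOCV, condition \eqref{kappa} is equivalent to $\sum_i\|x_i\|^6=o(n^2)$.
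\end{thm}

\begin{rem}
For bounded regressors the left side of \eqref{kappa} is $O(1/n)$. By Remark~\ref{rem:first}, Theorem~\ref{thm:lko} thus contains the optimality statements of \cite[Theorems 2 and 3]{MCL21}. It removes their fourth noise moment and their condition on all $k$-subsets, and it allows $k/n\to1$ with an arbitrarily slowly growing training set. Note also that \eqref{kappa} always holds when $n-k=o(\sqrt n)$. So LKOCV with small training sets can be a.o.\ when LOOCV is not.
\end{rem}

\begin{cor}\label{cor:iid}
Let $x_1,x_2,\dots$ be i.i.d.\ and independent of the noise, with $Ex_1x_1^T$ finite and positive definite. Let $n$ run through all large integers, and let $\limsup k/n<1$. For almost every realization of the regressors, LKOCV is a.o.\ if $E\|x_1\|^3<\infty$ and fails generically if $E\|x_1\|^3=\infty$.
\end{cor}

In contrast, the result for GCV in \cite[Theorem 1]{MCL21} asks nothing of the regressors beyond Assumption~\ref{as:X}.

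\subsection{Asymptotic Properties of the RFCV and HOCV Estimators}\label{sec:rf}

In this subsection, sums over $s$ run over the $r$ folds.

\begin{thm}\label{thm:rf}
Let $x_1,x_2,\dots$ be a sequence that does not depend on $n$ and satisfies Assumption~\ref{as:X}.
\begin{enumerate}[1)]
\item RFCV is a.o.\ if $r\to\infty$ and
\begin{equation}\label{rfa}
k\min_\Phi\sum_s\big\|(A_s^{-2}-\Phi)B_s^{1/2}\big\|_F^2\to0,
\end{equation}
and it fails generically otherwise.
\item If the eigenvalues of the fold matrices $X_s^TX_s/k$ stay in a compact subset of $(0,\infty)$, then \eqref{rfa} is equivalent to
\[
\Delta_n:=\frac n{r^3}\sum_s\|X_s^TX_s/k-\Sigma_n\|^2\to0 .
\]
\item For any given $p$ and $r=r_n$, RFCV is a.o.\ for every bounded sequence satisfying Assumption~\ref{as:X} if and only if $r/\sqrt n\to\infty$.
\item For fixed $r$, both RFCV and HOCV fail generically for every sequence satisfying Assumption~\ref{as:X}.
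\end{enumerate}
\end{thm}

Part 4) rules out the possibility, left open in \cite[Theorem 4(2)]{MCL21}, that a favorable sequence of regressors makes RFCV with fixed $r$ an a.o.\ scheme. Part 2) shows that it is not enough for the folds to become balanced: the rate matters.

\begin{prop}\label{prop:counter}
Let $p=1$ and $x_i^2=1+i^{-1/4}$. Let $r\to\infty$ with $r=O(n^{1/4})$. Then the regressors are bounded, and $X_s^TX_s/k\to1$ uniformly over all $k$-subsets $s$. Nevertheless, for every $\beta\ne0$, no RFCV estimator of the ridge parameter is a.o.
\end{prop}

\begin{rem}
With Gaussian noise this example satisfies Assumptions 1--4 of \cite{MCL21}, so Theorem 6(5) there is false as stated. The gap is in the proof of Theorem 4 there, where factors $1+o(1)$ that depend on $s$ are taken out of a sum of the vectors $X_s^T(y_s-X_s\widehat\beta)$. These vectors have size $\sqrt k$ and cancel to a sum of size $O_p(1)$, so the step loses a term, namely $L$. The same step occurs in the proof for LKOCV, whose conclusion is confirmed by Theorem~\ref{thm:lko}.
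\end{rem}

\subsection{Asymptotic Optimality of the Repeated RFCV and MCCV Estimators}

\begin{thm}\label{thm:random}
Suppose that Assumption~\ref{as:X} holds and $\sum_i\|x_i\|^4=O(n)$.
\begin{enumerate}[1)]
\item Repeated RFCV is a.o.\ if $rJ\to\infty$, and it fails generically otherwise.
\item Let $n-k\to\infty$ and $Jk\to\infty$. Then MCCV is a.o.\ if $Jk/(n(n-k))\to\infty$, and it fails generically otherwise.
\end{enumerate}
\end{thm}

\begin{rem}
Taking $J=1$ shows that one random shuffle of the data lowers the requirement $r/\sqrt n\to\infty$ to $r\to\infty$. The way of randomizing also matters. For $k=n/5$, repeated $5$-fold CV is a.o.\ with any diverging number of fits, whereas MCCV needs a number of fits of larger order than $n$.
\end{rem}

\section{Conclusions}\label{sec:con}

For a fixed number of parameters, a regular CV scheme is either a.o.\ or fails generically, and the numbers in \eqref{ab} tell which. They can be computed before any response is observed. For LOOCV and LKOCV they replace boundedness of the regressors by an exact moment condition. For RFCV they show that consecutive folds must be balanced at a definite rate, which random folds achieve as soon as $r\to\infty$ under a fourth moment bound. The case of growing $p$ and the rate of convergence of $\heta$ are not treated here.

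\appendix
\numberwithin{equation}{section}
\renewcommand{\thelem}{B\arabic{lem}}

\section{Proofs of Results}

The letters $c,C$ denote positive constants that do not depend on $n,s,i$ or $\eta$. We often drop the subscript $s$.

\subsection{Proof of Proposition~\ref{prop:exp}}

Here $E$ and $\Cov$ refer to the noise. Since $mA+kB=nI$, the matrices $A$ and $B$ commute, $\tau\ge p$, and
\begin{equation}\label{AB}
I-A=\frac kn(B-A),\qquad B-I=\frac mn(B-A).
\end{equation}
Put $\alpha=\max(1,\|A\|)$. One of $m,k$ is at least $n/2$, so one of $\|A\|,\|B\|$ is at most $2$. This and $A\succeq0$ give
\begin{equation}\label{alpha}
\alpha(1+\|B\|)\le3\tau,\qquad \|A-I\|\le\alpha\delta .
\end{equation}
Also $n^{-1}\sum_i\xi_i^2z_iz_i^T=(mB+kA)/n$. Item 1) of Assumption~\ref{as:pi} therefore yields
\begin{equation}\label{diag}
E_\pi\tau\to2p,\qquad \frac1n\sum_i\Gamma_{ii}z_iz_i^T\to I,\qquad \sum_i\Gamma_{ii}h_i\to p .
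\end{equation}

\medskip\noindent\emph{Step 1: an exact identity.}
Fix $s$ with $\chi=1$. Since $Z^Te=0$, we may define
\[
v=\sqrt{\frac n{mk}}\,Z_s^Te_s=\frac1{\sqrt n}\sum_i\xi_iz_ie_i,\qquad w=A^{-1}v .
\]
From $e=(I_n-ZZ^T/n)\varepsilon$ we get $\Cov(Z_s^Te_s)=\sigma^2(kB-k^2B^2/n)=\sigma^2(mk/n)AB$. Hence
\begin{equation}\label{cov}
\Cov v=\sigma^2AB,\qquad \Cov w=\sigma^2A^{-1}B .
\end{equation}
Let $\hth_s=(mA)^{-1}Z_{s^c}^Ty_{s^c}$ be the unregularized training estimate, and let $\APE_s^0=\|y_s-Z_s\hth_s\|^2/k$. The relation $Z_{s^c}^Te_{s^c}=-Z_s^Te_s$ gives the usual deletion formulas
\begin{equation}\label{del}
\hth_s=\hth-\sqrt{\frac k{mn}}\,w,\qquad Z_s^T(y_s-Z_s\hth_s)=\sqrt{\frac{nk}m}\,w .
\end{equation}
Put $T=m(mA+Q)^{-1}Q$. Then $\Sigma_n^{1/2}\widehat\beta_{s^c}(\eta)=\hth_s-T\hth_s/m$. Expanding the square and using \eqref{del}, we obtain
\begin{equation}\label{ident}
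m^2\big(\APE_s(\eta)-\APE_s^0\big)=2\sqrt{\frac{mn}k}\,w^TT\hth-2w^TTw+\|B^{1/2}T\hth_s\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: bounds that are uniform in $Q$.}
We claim that, for $\chi=1$,
\begin{equation}\label{T}
\|T-A^{-1}R\|\le\frac{C\alpha\delta}m\|R\|^2,\qquad
\|T\|\le C\sqrt\alpha\,\|R\|,\qquad
\|T-R\|\le C\sqrt\alpha\,\delta\|R\| .
\end{equation}
The matrix $R_A=AT=(Q^{-1}+(mA)^{-1})^{-1}$ is symmetric and satisfies
\[
0\preceq R_A\preceq\alpha R,\qquad R_A\preceq Q,\qquad R_A\preceq mA,\qquad R_A-R=R(I-A^{-1})R_A/m .
\]
As $\|A^{-1}\|\le2$ and $\|I-A^{-1}\|\le2\delta$, the first bound follows.

For the second, note that $\|R\|=\|Q\|/(1+\|Q\|/m)$. If $\|Q\|\le m$, then $\|T\|\le2\|Q\|\le4\|R\|$. If $\|Q\|>m$, then $\|R\|\ge m/2$, and $T=A^{-1/2}(A^{-1/2}R_AA^{-1/2})A^{1/2}$ has norm at most $m\sqrt{2\alpha}$.

If $\delta=1$, the third bound follows from the second. If $\delta<1$, then $\alpha\le2$, and it follows from the first bound, $\|R\|\le m$ and $\|I-A^{-1}\|\le2\delta$.

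We now set
\[
c_n=E_\pi[\chi\APE_s^0],\qquad g_n(\eta)=m^2E_\pi[(1-\chi)\APE_s(\eta)]\ge0,
\]
and apply $E_\pi[\chi\,\cdot\,]$ to each term of \eqref{ident}. We call an error \emph{negligible} if its absolute value is at most $1+\|R\|^2$ times an $o_p(1)$ variable free of $\eta$.

\medskip\noindent\emph{Step 3: the first term.}
We have
\begin{equation}\label{Lw}
\sqrt{\frac{mn}k}\,E_\pi[\chi A^{-1}w]=\frac nkE_\pi[\chi A^{-2}Z_s^Te_s]=L .
\end{equation}
By \eqref{T} and $n/(mk)\le2$, the average of the first term differs from $2L^TR\hth$ by at most $C\|\hth\|\,E_\pi[\chi\alpha\delta\|w\|]\,\|R\|^2$. By \eqref{cov} and \eqref{alpha}, $\alpha E\|w\|\le C\alpha\|B\|^{1/2}\le C\tau$. Since $E_\pi[\tau\delta]\to0$ and $\hth=O_p(1)$, the error is negligible.

\medskip\noindent\emph{Step 4: the second term.}
By \eqref{T}, $|w^T(T-R)w|\le C\sqrt\alpha\,\delta\|w\|^2\|R\|$, and $\sqrt\alpha\,E\|w\|^2\le C\tau$. Up to a negligible error, the average of the second term is thus $-2\Tr(R\,E_\pi[\chi ww^T])$.

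For every $s$ define $v_0=n^{-1/2}\sum_i\xi_iz_i\varepsilon_i$, so that $E\|v_0\|^2\le\sigma^2\tau$. For $\chi=1$ we have $v_0-v=(\sqrt{mk}/n)(B-A)Z^T\varepsilon/\sqrt n$. Hence \eqref{AB}, \eqref{alpha} and \eqref{cov} give
\begin{align*}
E\|v_0-v\|^2&=\sigma^2\Tr\big((I-A)(B-I)\big)\le C\tau\delta,\\
E\|w-v\|^2&=\sigma^2\Tr\big((A^{-1}-I)^2AB\big)\le C\tau\delta .
\end{align*}
By the Cauchy--Schwarz inequality, $E\|ww^T-v_0v_0^T\|\le C\tau\sqrt\delta$. Consequently
\[
E\big\|E_\pi[\chi ww^T]-E_\pi[v_0v_0^T]\big\|\le C\big(E_\pi\tau\;E_\pi[\tau\delta]\big)^{1/2}+CE_\pi[\tau(1-\chi)]\to0 .
\]
Finally, $E_\pi[v_0v_0^T]=S+n^{-1}\sum_i\Gamma_{ii}\varepsilon_i^2z_iz_i^T=S+\sigma^2I+o_p(1)$, by \eqref{diag}, $\max_i\Gamma_{ii}h_i\to0$ and Lemma~\ref{lem:lln}. The second term therefore contributes $-2\sigma^2\Tr R-2\Tr(RS)$ and a negligible error.

\medskip\noindent\emph{Step 5: the third term.}
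Let $u=\hth_s-\theta$. Then $E\|u\|^2=\sigma^2\Tr(A^{-1})/m\le C/m$. By \eqref{T},
\[
\big|\|B^{1/2}T\hth_s\|^2-\|B^{1/2}R\theta\|^2\big|\le C\alpha\|B\|(\delta+\|u\|)(1+\|u\|)\,\|R\|^2 .
\]
The coefficient of $\|R\|^2$ has expectation at most $C\tau(\delta+m^{-1/2})$, whose $\pi$-average tends to zero. As $E_\pi[\chi B]\to I$, the third term contributes $\|R\theta\|^2$ and a negligible error. This proves \eqref{exp} with the stated bound on $\rho_n$.

\medskip\noindent\emph{Step 6: the remaining assertions.}
For any $s$,
\[
\Sigma_n^{1/2}(\widehat\beta_{s^c}(\eta)-\beta)=(mA+Q)^{-1}(Z_{s^c}^T\varepsilon_{s^c}-Q\theta).
\]
The expected squared norm of this vector is at most $\sigma^2\Tr(Q^{-1})+\|Q^{-1}\|^2\|Q\theta\|^2$, which is bounded for fixed $\eta$. Hence $E\,\APE_s(\eta)\le C_\eta\tau$, and $Eg_n(\eta)\to0$ by Assumption~\ref{as:pi}.

Let $G$ be the $n\times p$ matrix with rows $(D_iz_i)^T$. Then $L=G^T(I_n-ZZ^T/n)\varepsilon$ and
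\begin{equation}\label{aG}
a_n=\min_\Phi\|G-Z\Phi^T\|_F^2=\|(I_n-ZZ^T/n)G\|_F^2 .
\end{equation}
This gives $E\|L\|^2=\sigma^2a_n$. The products $\varepsilon_i\varepsilon_j$, $i<j$, are orthogonal, so
\[
E\|S\|_F^2=\frac{\sigma^4}{n^2}\sum_{i<j}\Gamma_{ij}^2\|z_iz_j^T+z_jz_i^T\|_F^2\le2\sigma^4b_n .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1).} By \eqref{LS}, $L$ and $S$ are $o_p(1)$, so their terms in \eqref{exp} are negligible. Write $F_n(R)=\|R\theta\|^2-2\sigma^2\Tr R$.

Assumption~\ref{as:K} gives $\|Q\|\le C(1+\theta^TQ\theta)$. Divide by $1+\|Q\|/m$ and use $R\succeq Q/(1+\|Q\|/m)$. We obtain $\|R\|\le C(1+\theta^TR\theta)\le C(1+\|R\theta\|)$, and therefore
\begin{equation}\label{coer}
F_n(R(\eta))\ge c\|R(\eta)\|^2-C\qquad\text{for all }\eta\in\Omega .
\end{equation}
Fix $\eta_0\in\eta^*$, and let $\widehat R$ and $\widehat Q$ be the values of $R$ and $Q$ at $\heta$. By \eqref{est}, \eqref{exp} and $g_n(\heta)\ge0$,
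\begin{equation}\label{comp}
F_n(\widehat R)\le\sigma^4W(\eta_0)+o_p(1)(1+\|\widehat R\|^2).
\end{equation}
Together with \eqref{coer}, this gives $\|\widehat R\|=O_p(1)$. Then $\|\widehat Q\|=\|\widehat R\|/(1-\|\widehat R\|/m)=O_p(1)$ and $\|\widehat R-\widehat Q\|\le\|\widehat Q\|^2/m=o_p(1)$. Now $F_n(Q(\eta))$ equals $\sigma^4W(\eta)$ with $\Sigma_n$ in place of $\Sigma$. Hence $F_n(\widehat R)=\sigma^4W(\heta)+o_p(1)$, and \eqref{comp} yields $W(\heta)\le\min W+o_p(1)$. By Assumption~\ref{as:K}, $\heta$ is a.o.

\medskip\noindent\emph{Part 2).} Let $\mathcal E$ be the span of the vectors $K(\eta^*)^{-1}\beta$, taken over all scalable pairs that admit an a.o.\ CV estimator. It suffices to show that $\mathcal E=\mathbb R^p$ implies $a_n+b_n\to0$.

Take one such pair and its estimator. Put
\begin{gather*}
Q_*=\sigma^2\Sigma^{-1/2}K(\eta^*)^{-1}\Sigma^{-1/2},\qquad q=Q_*\Sigma^{1/2}\beta=\sigma^2\Sigma^{-1/2}K(\eta^*)^{-1}\beta,\\
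U_n=L^Tq-\Tr(Q_*S),\qquad \Lambda_n=1+\sqrt{a_n}.
\end{gather*}
For $t>0$ choose $\eta_t$ with $K(\eta_t)=K(\eta^*)/t$. The function $\sigma^4W(\eta_t)$ is a quadratic in $t$ with leading coefficient $\|q\|^2$ and minimum at $t=1$. So it equals $\sigma^4W(\eta^*)+(t-1)^2\|q\|^2$.

We have $R(\eta_t)\to tQ_*$ and, by continuity of $K$, $R(\heta)\to Q_*$ in probability. By \eqref{LS}, $L=O_p(\Lambda_n)$. Also $S=O_p(1)$, because $b_n\le(\sum_i\Gamma_{ii}h_i)^2=O(1)$. Comparing $\heta$ with $\eta_t$ in \eqref{exp} gives
\[
2U_n\le(t-1)^2\|q\|^2+2tU_n+o_p(\Lambda_n).
\]
The choices $t=1\pm\zeta$ yield $|U_n|\le\zeta\|q\|^2/2+o_p(\Lambda_n)$ for every $\zeta\in(0,1)$. Thus $U_n/\Lambda_n\to0$ in probability, and by Lemma~\ref{lem:chaos} also in mean square. The linear and quadratic parts of $U_n$ are orthogonal, so
\begin{equation}\label{both}
E(L^Tq)^2+E\big(\Tr(Q_*S)\big)^2=o(1+a_n).
\end{equation}

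If $\mathcal E=\mathbb R^p$, then \eqref{both} holds for $p$ linearly independent vectors $q$. Hence $\sigma^2a_n=E\|L\|^2=o(1+a_n)$, that is, $a_n\to0$. For any one of the pairs, \eqref{both} now gives
\[
\frac1{n^2}\sum_{i\ne j}\Gamma_{ij}^2(z_i^TQ_*z_j)^2\to0 .
\]
We may add the terms with $i=j$, since $\sum_i\Gamma_{ii}^2h_i^2\to0$. Let $s,s'$ be independent with law $\pi$, and set $H=n^{-1}\sum_i\xi_i(s)\xi_i(s')z_iz_i^T$. Then $b_n=E_{s,s'}(\Tr H)^2$, and the completed sum equals
\[
E_{s,s'}\|Q_*^{1/2}HQ_*^{1/2}\|_F^2\ge\lambda_{\min}(Q_*)^2E_{s,s'}\|H\|_F^2\ge\lambda_{\min}(Q_*)^2b_n/p .
\]
Therefore $b_n\to0$.

\medskip\noindent\emph{Part 3).} Keep only the terms $s=s'$ in $b_n=E_{s,s'}(\Tr H)^2$. By the Cauchy--Schwarz inequality,
\[
b_n\ge\sum_s\pi(s)^2\Big(\sum_ih_i\xi_i(s)^2\Big)^2\ge\frac1{N_n}\Big(\sum_i\Gamma_{ii}h_i\Big)^2,
\]
and \eqref{diag} applies.

\medskip\noindent\emph{Random schemes.} Realize all the $\pi_n$ on one probability space, independently of the noise. Every subsequence has a further subsequence along which, almost surely, Assumption~\ref{as:pi} holds and
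\[
E\big[\min\{1,m^2(\CV(\heta)-\inf\CV)\}\,\big|\,\pi_n\big]\to0
\]
for each of the finitely many estimators under consideration. For part 1), arrange also that $a_n+b_n\to0$ almost surely. Then apply the deterministic result conditionally on the schemes and use dominated convergence. For part 2), if $\mathcal E=\mathbb R^p$, arrange instead that $E[\min\{1,\dist(\heta,\eta^*)\}\,|\,\pi_n]\to0$ almost surely for the $p$ chosen pairs. The deterministic argument gives $a_n+b_n\to0$ almost surely along the further subsequence. Hence $a_n+b_n\to0$ in probability. The inequality in part 3) holds for each realization.\qed

\subsection{Proof of Theorem~\ref{thm:lko} and Corollary~\ref{cor:iid}}

Since $c\|x_i\|\le\|z_i\|\le C\|x_i\|$, Assumption~\ref{as:UI} gives
\begin{equation}\label{mu}
\mu(M):=\sup_n\sum_ih_i\one\{\|z_i\|>M\}\to0\qquad(M\to\infty).
\end{equation}
Put $\omega_i=\min(1,\|z_i\|^2/m)$. Splitting the indices according to whether $\|z_i\|>M$ shows that $\max_ih_i\to0$ and $\sum_ih_i\omega_i\to0$. The first limit proves the last sentence of the theorem. Condition \eqref{kappa} is equivalent to $\kappa_n\to0$, where
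\[
\kappa_n=(m/n)^2\sum_i\omega_i^2\|z_i\|^2 .
\]

\medskip\noindent\emph{Step 1: a coupling.}
Fix $i$. Draw a uniformly random $(m-1)$-subset $t$ of $\{1,\dots,n\}\setminus\{i\}$, and then a uniformly random index $j\notin t\cup\{i\}$. In this proof $E$ refers to these draws. Let $A'=Z_t^TZ_t/m$. Under LKOCV,
\begin{itemize}
\item given $i\in s$, the matrix $A_s$ has the law of $A'+z_jz_j^T/m$;
\item given $i\notin s$, it has the law of $A'+z_iz_i^T/m$.
\end{itemize}
We have $E\|z_j\|^2\le2p$. By Lemma~\ref{lem:samp},
\begin{equation}\label{samp}
\epsilon_n:=\max_iE\|A'-I\|\to0,\qquad \max_iP(A'\not\succeq I/2)\le Ce^{-cm}.
\end{equation}

\medskip\noindent\emph{Step 2: regularity and $b_n$.}
For any function $\varphi$,
\[
E_\pi[\tau_s\varphi(A_s)]=\sum_ih_i\big(E_\pi[\varphi(A_s)\,|\,i\in s]+E_\pi[\varphi(A_s)\,|\,i\notin s]\big).
\]
The coupling therefore gives
\[
E_\pi[\tau\delta]\le\sum_ih_i(2\epsilon_n+2p/m+\omega_i)\to0,\qquad E_\pi[\tau(1-\chi)]\le Ce^{-cm}.
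\]
With Remark~\ref{rem:bal}, this verifies Assumption~\ref{as:pi}. By symmetry and $\sum_l\xi_l=0$, we have $\Gamma_{il}=-1/(n-1)$ for $l\ne i$. Thus $b_n\le\sum_ih_i^2+p^2/(n-1)^2\to0$.

\medskip\noindent\emph{Step 3: the size of $a_n$.}
Let $f(A)=A^{-2}\one\{A\succeq I/2\}$ and $D=E_\pi f(A_s)$. Since $D_i=E_\pi[f(A_s)\,|\,i\in s]$ and $\pi(i\notin s)=m/n$,
\[
D_i-D=\frac mn\,E\big[f(A'+z_jz_j^T/m)-f(A'+z_iz_i^T/m)\big].
\]
The matrix in brackets is bounded. On $\{A'\succeq I/2\}$ it equals $\phi(A',z_i)-\phi(A',z_j)$, where $\phi(A,z)=A^{-2}-(A+zz^T/m)^{-2}$. Lemma~\ref{lem:rank} and \eqref{samp} yield
\[
\big\|(n/m)(D_i-D)-\phi(I,z_i)\big\|\le C(\epsilon_n\omega_i+1/m).
\]
Moreover, $\phi(I,z_i)z_i=\gamma_iz_i$, where $\gamma_i=1-(1+\|z_i\|^2/m)^{-2}$ satisfies $\frac34\omega_i\le\gamma_i\le2\omega_i$. Let $G_0$ be the matrix with rows $(m/n)\gamma_iz_i^T$, and let $G$ be as in \eqref{aG}. Then
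\begin{equation}\label{G0}
\|G-ZD-G_0\|_F\le C(\epsilon_n\sqrt{\kappa_n}+n^{-1/2}),\qquad \tfrac34\sqrt{\kappa_n}\le\|G_0\|_F\le2\sqrt{\kappa_n}.
\end{equation}

It remains to check that the projection in \eqref{aG} removes little of $G_0$. Splitting at $\|z_i\|=M$, and using the Cauchy--Schwarz inequality for the large regressors, we get
\begin{align*}
\|ZZ^TG_0/n\|_F=n^{-1/2}\|Z^TG_0\|_F&\le2mn^{-3/2}\sum_i\omega_i\|z_i\|^2\\
&\le2pM^2n^{-1/2}+2\sqrt{\mu(M)\kappa_n}.
\end{align*}
Fix $M$ with $2\sqrt{\mu(M)}\le1/8$. By \eqref{aG} and \eqref{G0}, for large $n$,
\[
\tfrac12\sqrt{\kappa_n}-Cn^{-1/2}\le\sqrt{a_n}\le3\sqrt{\kappa_n}+Cn^{-1/2}.
\]
So $a_n\to0$ if and only if $\kappa_n\to0$. Theorem~\ref{thm:lko} now follows from Theorem~\ref{thm:main}.

\medskip\noindent\emph{The corollary.}
Assumptions~\ref{as:X} and \ref{as:UI} hold almost surely by the strong law of large numbers. If $E\|x_1\|^3<\infty$, then almost surely
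\[
\sum_{i\le n}\|x_i\|^6\le\max_{i\le n}\|x_i\|^3\sum_{i\le n}\|x_i\|^3=o(n)\,O(n).
\]
If $E\|x_1\|^3=\infty$, the Borel--Cantelli lemma gives $\|x_n\|^3>n$ infinitely often, almost surely. For those $n$ the sum exceeds $n^2$.\qed

\subsection{Proof of Theorem~\ref{thm:rf}}

The sequence does not depend on $n$, so Assumption~\ref{as:X} implies $\max_{l\le n}\|\sum_{i\le l}x_ix_i^T-l\Sigma\|=o(n)$. Hence $\max_ih_i\to0$, and $X_s^TX_s=k\Sigma+o(n)$ uniformly over the folds. As $m\ge n/2$, we obtain
\begin{equation}\label{unif}
\max_s\|A_s-I\|\to0,\qquad \max_s\Big|\sum_{i\in s}h_i-\frac pr\Big|\to0 .
\end{equation}
In particular, $\chi_s=1$ for all folds when $n$ is large. By Remark~\ref{rem:bal}, RFCV satisfies Assumption~\ref{as:pi}.

\medskip\noindent\emph{Part 1).}
For $i\in s$ we have $D_i=A_s^{-2}$, so $a_n$ is the left side of \eqref{rfa}. For any partition into $r$ equal folds, $\Gamma_{ij}$ is $1$ within a fold and $-1/(r-1)$ across folds. Therefore
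\begin{equation}\label{bfold}
b_n\le\sum_s\Big(\sum_{i\in s}h_i\Big)^2+\frac{p^2}{(r-1)^2}.
\end{equation}
By \eqref{unif}, \eqref{bfold} and part 3) of Theorem~\ref{thm:main}, $b_n\to0$ if and only if $r\to\infty$. Now apply parts 1) and 2) of that theorem.

\medskip\noindent\emph{Part 2).}
Under the eigenvalue condition, $a_n$ lies between two positive constant multiples of $n\min_\Phi E_\pi\|A_s^{-2}-\Phi\|_F^2$. We have $A_s^{-2}=I-2(A_s-I)+O(\|A_s-I\|^2)$ and $E_\pi(A_s-I)=0$. By \eqref{unif}, the minimum is thus $(4+o(1))E_\pi\|A_s-I\|_F^2$. The claim follows from
\begin{equation}\label{Afold}
A_s-I=-\frac1{r-1}\,\Sigma_n^{-1/2}(X_s^TX_s/k-\Sigma_n)\Sigma_n^{-1/2}.
\end{equation}

\medskip\noindent\emph{Part 3).}
For bounded regressors, \eqref{Afold} and the choice $\Phi=I$ give $a_n\le Cn/r^2$. This proves sufficiency.

For necessity we may assume $r\to\infty$, by part 1). If $r/\sqrt n\not\to\infty$, choose sample sizes $n_j=k_jr_j$ with $r_j\le C\sqrt{n_j}$ and $n_{j+1}\ge2n_j$. Then $k_j\to\infty$ and $k_j+r_j=o(n_j)$. On the successive folds of the $j$th partition that lie in $(n_j/2,n_j]$, let $t_i$ be constant and equal to $1/2$ and $3/2$ alternately. Put $t_i=1$ for all other $i$. Define $x_i=\sqrt{pt_i}\,u_i$, where $u_1,u_2,\dots$ cycles through the standard basis of $\mathbb R^p$.

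A run of $l$ consecutive indices with $t_i=t$ contributes $ltI+O(1)$ to the Gram matrix. Because of the alternation,
\[
\Big\|\sum_{i\le n}x_ix_i^T-nI\Big\|\le C+C\sum_{j:\,n_j<2n}(k_j+r_j)=o(n).
\]
So the sequence is bounded and satisfies Assumption~\ref{as:X} with $\Sigma=I$. For $n=n_j$ large, all fold matrices $X_s^TX_s/k$ have eigenvalues in $[1/4,2]$, and at least $r/3$ of them are at distance at least $1/4$ from $\Sigma_n$. Thus $\Delta_{n_j}\ge cn_j/r_j^2$ is bounded away from zero. By part 2), applied along $(n_j)$, condition \eqref{rfa} fails.

\medskip\noindent\emph{Part 4).}
For RFCV this is contained in part 1). For HOCV with fixed $r$, we have $A_s\to I$, $B_s\to I$ and $\Gamma_{ii}\le r$. So Assumption~\ref{as:pi} holds, and Theorem~\ref{thm:main} applies with $N_n=1$.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Since $\sum_{i\le l}i^{-1/4}\le\frac43l^{3/4}$, every $k$-subset satisfies $1\le X_s^TX_s/k\le1+\frac43k^{-1/4}$, and $k=n/r\to\infty$. Likewise $\Sigma_n\le1+\frac43n^{-1/4}$. Each of the first $\lfloor r/4\rfloor$ folds has $X_s^TX_s/k\ge1+\sqrt2\,n^{-1/4}$. As $\sqrt2>4/3$, we get $\Delta_n\ge c\sqrt n/r^2$, which is bounded away from zero. By Theorem~\ref{thm:rf}, RFCV fails generically. The only proper subspace of $\mathbb R$ is $\{0\}$.\qed

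\subsection{Proof of Theorem~\ref{thm:random}}

Here $E$ refers to the random splits. The moment condition implies Assumption~\ref{as:UI}, as well as
\[
\sum_ih_i^2=O(1/n),\qquad \sum_i\|z_i\|^6\le\Big(\sum_i\|z_i\|^4\Big)^{3/2}=O(n^{3/2}).
\]
Let $\bar\pi$ be the LKOCV scheme with the same $k$. By the proof of Theorem~\ref{thm:lko}, it is regular and $a_n(\bar\pi)+b_n(\bar\pi)\to0$. The variance of a sum sampled without replacement is at most that of the sum sampled with replacement. Hence
\begin{equation}\label{var}
E_{\bar\pi}\|B-I\|_F^2\le C/k,\qquad E_{\bar\pi}\|A-I\|_F^2\le C/m,\qquad E_{\bar\pi}\tau^2\le C .
\end{equation}

For both methods, $\pi$ is the average of $J$ i.i.d.\ schemes $\pi^{(1)},\dots,\pi^{(J)}$ with mean $\bar\pi$. So item 2) of Assumption~\ref{as:pi} holds in mean, and hence in probability. By \eqref{aG}, $a_n(\pi)=\|Y(\pi)\|^2$ for a linear map $Y$ into a Euclidean space. The same is true of $b_n$, by \eqref{ab}. As in the variance calculations of \cite{AL}, it follows that
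\begin{equation}\label{mix}
Ea_n(\pi)=\Big(1-\frac1J\Big)a_n(\bar\pi)+\frac1JEa_n(\pi^{(1)}),\qquad\text{and likewise for }b_n .
\end{equation}

\medskip\noindent\emph{Part 1).}
Item 1) of Assumption~\ref{as:pi} holds by Remark~\ref{rem:bal}. If $rJ\not\to\infty$, generic failure follows from parts 2) and 3) of Theorem~\ref{thm:main}.

For sufficiency, let $s(i)$ be the fold of $\pi^{(1)}$ containing $i$. It consists of $i$ and a uniformly random $(k-1)$-subset of the other indices. Put $V_l=z_lz_l^T-I$, so that $\sum_lV_l=0$ and $A_s-I=-m^{-1}\sum_{l\in s}V_l$. The sum over $s(i)$ has mean $\frac{n-k}{n-1}V_i$ and total variance at most $Ck$. Therefore
\[
E\|A_{s(i)}-I\|^2\le C(\|z_i\|^4+k)/n^2 .
\]
The function $f(A)=A^{-2}\one\{A\succeq I/2\}$ satisfies $\|f(A)-I\|\le C\|A-I\|$ for all $A\succeq0$. Taking $\Phi=I$ in \eqref{ab} gives
\[
Ea_n(\pi^{(1)})\le\frac C{n^2}\sum_i\|z_i\|^2(\|z_i\|^4+k)\le C(n^{-1/2}+1/r).
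\]
Since $\sum_{i\in s}h_i=\Tr(B_s)/r$, \eqref{bfold} and \eqref{var} give $Eb_n(\pi^{(1)})\le C/r$. By \eqref{mix}, $E(a_n+b_n)\le o(1)+C/(rJ)$, which tends to zero if $rJ\to\infty$.

\medskip\noindent\emph{Part 2).}
By \eqref{var}, $E\|E_\pi B-I\|_F^2\le C/(Jk)$ and $E\|E_\pi A-I\|_F^2\le C/(Jm)$. Since $E_{\bar\pi}\xi_i^2=1$ and $E_{\bar\pi}\xi_i^4\le n/k+n/m$,
\[
E\sum_i\Gamma_{ii}^2h_i^2\le C\Big(\frac1n+\frac1{Jk}+\frac1{Jm}\Big)\to0 .
\]
Thus Assumption~\ref{as:pi} holds in probability.

The scheme $\pi^{(1)}$ is a point mass at a uniformly random $s$. By \eqref{LS}, \eqref{Lw} and \eqref{cov},
\[
a_n(\pi^{(1)})=\frac{mn}k\,\chi\Tr(A^{-3}B)\le\frac{8mn}k\,\tau .
\]
Also $b_n(\pi^{(1)})=(\sum_ih_i\xi_i^2)^2\le\tau^2$. We have $|\chi\Tr(A^{-3}B)-\Tr B|\le C\tau\delta$, because $\delta\ge1/2$ when $\chi=0$. Hence $Ea_n(\pi^{(1)})=(p+o(1))mn/k$. If $Jk/(mn)\to\infty$, then $J\to\infty$, and \eqref{var} and \eqref{mix} give $E(a_n+b_n)\to0$.

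Conversely, write $Y_j=Y(\pi^{(j)})$ and $\bar Y=Y(\bar\pi)=EY_1$. By \eqref{var}, $E\|Y_1\|^4\le C(E\|Y_1\|^2)^2$. Expanding the fourth power gives $E\|\sum_j(Y_j-\bar Y)\|^4\le3J^2E\|Y_1-\bar Y\|^4$. By \eqref{mix}, $Ea_n\ge\max(\|\bar Y\|^2,E\|Y_1\|^2/J)$. Therefore
\[
Ea_n^2\le C\big(\|\bar Y\|^4+J^{-2}E\|Y_1\|^4\big)\le C(Ea_n)^2 .
\]
The Paley--Zygmund inequality yields $P(a_n\ge Ea_n/2)\ge(Ea_n)^2/(4Ea_n^2)\ge c$. So $a_n\to0$ in probability forces $Ea_n\to0$, and hence $mn/(Jk)\to0$. Theorem~\ref{thm:main} completes the proof.\qed

\section{Technical Lemmas}

The lemmas below use standard arguments, which we include for completeness.

\subsection{Linear and Quadratic Forms in the Noise}

\begin{lem}\label{lem:lln}
Let $M_{ni}$ be deterministic $p\times p$ matrices with $\sum_i\|M_{ni}\|=O(1)$ and $\max_i\|M_{ni}\|\to0$. Then $\sum_iM_{ni}(\varepsilon_i^2-\sigma^2)\to0$ in probability.
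\end{lem}

\begin{proof}
Split $\varepsilon_i^2$ according to whether $|\varepsilon_i|\le M$, and center both parts. The first sum has second moment at most $CM^4\sum_i\|M_{ni}\|^2\to0$. The second has expected norm at most $CE[\varepsilon_1^2\one\{|\varepsilon_1|>M\}]$, which is small for large $M$.
\end{proof}

\begin{lem}\label{lem:chaos}
Let $U_n=\sum_ic_i\varepsilon_i+\sum_{i<j}c_{ij}\varepsilon_i\varepsilon_j$, with deterministic coefficients depending on $n$. If $U_n\to0$ in probability, then $EU_n^2\to0$.
\end{lem}

\begin{proof}
It suffices to find $c>0$, depending only on the noise distribution, such that $P(|U|>1/4)\ge c$ for every such form with $EU^2=\sigma^2\sum c_i^2+\sigma^4\sum c_{ij}^2=1$.

Let $\varepsilon_i'$ be $\varepsilon_i\one\{|\varepsilon_i|\le M\}$ minus its mean, and let $U'$ be the same form in the $\varepsilon_i'$. By orthogonality,
\[
E(U-U')^2=E(\varepsilon_1-\varepsilon_1')^2\sum_ic_i^2+E(\varepsilon_1\varepsilon_2-\varepsilon_1'\varepsilon_2')^2\sum_{i<j}c_{ij}^2 .
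\]
This is at most $1/16$ for some $M$ that does not depend on the coefficients.

For martingale differences $d_j$, Burkholder's inequality \cite{Burk} and Minkowski's inequality give $\|\sum_jd_j\|_{L^4}^2\le C\sum_j\|d_j\|_{L^4}^2$. Apply this to $d_j=\varepsilon_j'(c_j+\sum_{i<j}c_{ij}\varepsilon_i')$, and then to the inner sums. We obtain $\|U'\|_{L^4}\le C_M$. Hence
\[
1=\|U\|_{L^2}\le\tfrac14+\|U\one\{|U|>\tfrac14\}\|_{L^2}\le\tfrac12+C_MP(|U|>\tfrac14)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Subsampled Gram Matrices and Rank One Updates}

\begin{lem}\label{lem:samp}
Suppose that Assumptions~\ref{as:X} and \ref{as:UI} hold and $m\to\infty$. Let $t$ be a uniformly random $(m-1)$-subset of $\{1,\dots,n\}\setminus\{i\}$, and let $A'=Z_t^TZ_t/m$. Then \eqref{samp} holds.
\end{lem}

\begin{proof}
Since $\max_ih_i\to0$, we have $EA'=\frac{m-1}{m(n-1)}(nI-z_iz_i^T)\to I$ uniformly in $i$. Let $A_M'$ be the part of $A'$ that comes from the indices with $\|z_l\|\le M$. Then $A'\succeq A_M'$ and $E\|A'-A_M'\|\le E\Tr(A'-A_M')\le2\mu(M)$, with $\mu$ as in \eqref{mu}.

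By Hoeffding's inequality \cite[Theorems 2 and 4]{Hoef}, a sum of $l$ numbers drawn without replacement from a population in $[-b,b]$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2lb^2))$. Applied to each entry, this gives
\[
P(\|A_M'-EA_M'\|>x)\le2p^2\exp\big(-mx^2/(2p^2M^4)\big).
\]
Hence $\limsup_n\epsilon_n\le4\mu(M)$ for every $M$, which proves the first claim. For the second, fix $M$ such that $EA_M'\succeq\frac34I$ for all $i$ and all large $n$, and take $x=1/4$.
\end{proof}

\begin{lem}\label{lem:rank}
Let $A\succeq I/2$, $\omega=\min(1,\|z\|^2/m)$ and $\phi(A,z)=A^{-2}-(A+zz^T/m)^{-2}$. Then
\[
\|\phi(A,z)\|\le C\omega,\qquad \|\phi(A,z)-\phi(I,z)\|\le C\omega\|A-I\| .
\]
\end{lem}

\begin{proof}
By the Sherman--Morrison formula,
\[
\psi(A):=A^{-1}-(A+zz^T/m)^{-1}=\frac{A^{-1}zz^TA^{-1}}{m+z^TA^{-1}z}.
\]
Thus $\|\psi(A)\|\le\min(2,4\|z\|^2/m)\le4\omega$. Suppose that $\|A-I\|\le1/2$. Then the numerator differs from $zz^T$ by at most $C\|A-I\|\,\|z\|^2$. The ratio of the denominator to $m+\|z\|^2$ is at least $2/3$ and differs from $1$ by at most $2\|A-I\|$. Hence $\|\psi(A)-\psi(I)\|\le C\omega\|A-I\|$. If $\|A-I\|>1/2$, the same bound follows from $\|\psi\|\le4\omega$.

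Both claims now follow from $\phi(A,z)=A^{-1}\psi(A)+\psi(A)A^{-1}-\psi(A)^2$, together with $\|A^{-1}\|\le2$ and $\|A^{-1}-I\|\le2\|A-I\|$.
\end{proof}

\end{document}
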